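\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\av}{\operatorname{av}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}

\title{Tight Closed-Loop Convergence Rates for PPO\\ with Learned Critics, Batch Reuse, and Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PPO-Clip trains an actor and a critic together on rollouts that it uses many times. Su, Liu, Zhang, and Wu recently analyzed this closed loop. They obtained an $O(T^{-2/5})$ rate for policy stationarity and critic tracking, which costs $O(S\varepsilon^{-7/2})$ rollouts when there are $S$ possible trajectories. We prove a stronger theorem for the same algorithm, without finite support or a KL budget, and obtain the rate $O(T^{-1/2})$. For short epochs we determine the worst-case error up to constants, jointly in the stepsize, batch size, minibatch size, amount of reuse, and $S$. The resulting rollout complexity with reuse is $\Theta(\varepsilon^{-2}\min\{S,1/\varepsilon\}^{1/2})$. If scores and critic sample gradients are Lipschitz, it is $\Theta(\varepsilon^{-2})$, and one trajectory per batch suffices. In the Lipschitz case we also prove convergence for longer epochs in which clipping is active, with no error floor from clipping.
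\end{abstract}

\section{Introduction}

\emph{Proximal Policy Optimization} with clipping (PPO-Clip) \cite{ppo} is a standard method in reinforcement learning, from control to language-model fine-tuning. It collects a batch of trajectories and takes several minibatch steps on that batch. The \emph{actor} ascends a clipped surrogate, and the \emph{critic} fits the values from which advantages are computed.

Each component therefore changes the problem faced by the other, and both adapt to the stored data. A convergence theory should say what this feedback costs in updates and in fresh rollouts.

\paragraph{Existing Gap.}
Su et al.\ \cite{su} give a joint finite-time bound for this process. It contains a batch floor $S/B$, where $B$ is the batch size and $S$ can be exponential in the horizon. It also contains a clipping floor $\kappa/\delta^2$, for KL budget $\kappa$ and clipping range $\delta$, and a noise floor that vanishes only when the ratio of actor to critic stepsize does. Balancing these terms gives the rate $T^{-2/5}$. Other recent analyses of rollout reuse \cite{doering,dai} assume an accurate or frozen critic, and their bounds also have a floor at fixed batch size. These results leave open which floors are properties of the algorithm.

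\paragraph{Technical Challenges.}
\emph{First}, conditioning on the stored batch turns all its sampling error into bias, although part of that error is still centered noise.
\emph{Second}, actor noise moves the critic's target at every step, and the target is only Lipschitz in the actor parameter.
\emph{Third}, once clipping is active, the update direction can differ from the policy gradient by a constant, so it cannot be treated as a small perturbation.

\paragraph{Contributions and Results.}
Consider $N$ batches with $K$ updates per batch and minibatches of size $m$, and let $T=NK$.

\textbf{1. A stronger closed-loop theorem.}
Theorem~\ref{thm:main} implies the main theorem of \cite{su} up to absolute constants and needs fewer assumptions. It replaces $S/B$ by
\begin{equation}\label{eq:R}
\cR:=\frac{\nu\min\{\nu,S\}}{B^2},\qquad \nu:=\min\{(K-1)m,B\},
\end{equation}
which is useful even for $S=\infty$. It also squares the clipping floor and removes the need for time-scale separation.

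\textbf{2. Matching upper and lower bounds.}
Let the actor stepsize satisfy $K\eta\le c\delta$. The worst-case error then has order
$\frac1{\eta T}+\eta(\frac1m+\frac KB)+\cR$, and the last term disappears for Lipschitz sample gradients (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Corollary~\ref{cor:rates} derives the rollout complexities.

\textbf{3. Convergence under active clipping.}
Theorem~\ref{thm:clip} allows $K\eta$ to be a constant independent of $\delta$. Clipping then multiplies the stationarity bound by $1+K\eta/\delta$ and adds no floor. This factor is necessary.

\paragraph{Scope and limitations.}
We keep the coverage, realizability, and critic-curvature assumptions of \cite{su}, and a bound on the stepsize ratio. We study the synchronous algorithm, and the conclusions concern stationarity and tracking. The lower bounds apply to this algorithm with constant stepsizes and a fixed stepsize ratio. They hold in the regime $K\eta\le c\delta$, where clipping does not trigger. Every schedule with fixed $K,\delta$ and $\eta\to0$, including that of \cite{su}, eventually has $K\eta\le c\delta$.

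\section{Preliminaries and Problem Formulation}

The model and algorithm are those of \cite{su}. We write $Pf=\int f\,dP$.

\subsection{Finite-Horizon Episodic Setting}
Consider an MDP with horizon $H$, finitely many actions, bounded rewards $\dot r_h$, and discount $\gamma\in(0,1]$. States include the time index. The policy $\pi_\theta$ induces a law $P_\theta$ on trajectories $\tau$. Its support has $S\le\infty$ elements. With a prescribed bounded terminal value $v_H$, put
\[
G_h=\sum_{j=h}^{H-1}\gamma^{j-h}\dot r_j+\gamma^{H-h}v_H(s_H),\qquad J(\theta)=\tfrac1H P_\theta G_0 .
\]

\subsection{Actor--Critic Framework}
The critic $V_w$ is differentiable in $w$ and equals $v_H$ at terminal states. Its loss and its sample gradient are
\[
\mathcal L_c(\theta,w)=P_\theta\frac1H\sum_{h<H}(V_w(s_h)-G_h)^2,\qquad
\Xi_w(\tau)=\frac2H\sum_{h<H}(V_w(s_h)-G_h)\nabla_wV_w(s_h).
\]
For $\lambda\in[0,1]$, the generalized advantage estimate (GAE) \cite{gae} is
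\[
\widehat A_h(w,\tau)=\sum_{j=h}^{H-1}(\gamma\lambda)^{j-h}\big(\dot r_j+\gamma V_w(s_{j+1})-V_w(s_j)\big).
\]

\subsection{PPO-Clip Surrogate and Finite-Batch Protocol}
Fix $\delta\in(0,1)$ and a behavior parameter $\bar\theta$. Let $r_h=\pi_\theta(a_h|s_h)/\pi_{\bar\theta}(a_h|s_h)$ and $z_h=\nabla\log\pi_\theta(a_h|s_h)$. The surrogate of one trajectory is
\begin{equation}\label{eq:surr}
\frac1H\sum_{h<H}\gamma^h\min\big\{r_h\widehat A_h,\ \mathrm{clip}(r_h,1-\delta,1+\delta)\widehat A_h\big\}.
\end{equation}
Its derivative in $\theta$ and the corresponding on-policy direction are
\[
\Phi_{\theta,w}=\frac1H\sum_{h<H}\gamma^h\alpha_hr_hz_h\widehat A_h,\qquad
\Psi_{\theta,w}=\frac1H\sum_{h<H}\gamma^hz_h\widehat A_h .
\]
Here $\alpha_h=0$ if $\widehat A_h>0$ and $r_h>1+\delta$, or if $\widehat A_h<0$ and $r_h<1-\delta$. Otherwise $\alpha_h=1$.

The initial actor $\theta_0$ is fixed. Epoch $n=0,\dots,N-1$ starts at $(\bar\theta_n,\bar w_n)=(\theta_{nK},w_{nK})$ and collects $B$ independent trajectories from $P_{\bar\theta_n}$, with empirical law $\widehat P_n$. Step $t=nK+k$, for $0\le k<K$, draws $m$ indices uniformly with replacement from this batch. Let $g_t$ and $h_t$ be the averages of $\Phi_{\theta_t,w_t}$ and $\Xi_{w_t}$ over these draws. Then
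\[
\theta_{t+1}=\theta_t+\eta g_t,\qquad w_{t+1}=w_t-\beta h_t .
\]
The run collects $Q=NB$ trajectories. The history $\cF_t$ contains everything before the draws of step $t$, including the whole current batch.

\subsection{Objective of the Analysis and Assumptions}
The assumptions are imposed for all actor parameters, and for $w$ in a set $\mathcal W$ that contains the critic iterates and targets.

\begin{assumption}[Objective and policy]\label{a1}
The objective $J$ is $L_J$-smooth and at most $J_{\max}$. The policy is positive and $C^1$ in $\theta$, with $\|\nabla\log\pi_\theta\|\le G_\pi$ and $\pi_\theta/\pi_{\theta'}\le R_{\max}$.
\end{assumption}

\begin{assumption}[Critic]\label{a2}
There is an $L_\star$-Lipschitz map $w^\star$ with $V_{w^\star(\theta)}=V^{\pi_\theta}$. Each $V_w(s)$ is $L_V$-Lipschitz in $w$. For constants $0<\mu\le L_c$ and $e=w-w^\star(\theta)$,
\[
\langle\nabla_w\mathcal L_c(\theta,w),e\rangle\ge\mu\|e\|^2,\qquad \|\nabla_w\mathcal L_c(\theta,w)\|\le L_c\|e\| .
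\]
\end{assumption}

\begin{assumption}[Bounded samples]\label{a3}
We have $|\widehat A_h|\le A_{\max}$ and $\|\Xi_w\|\le M_c$.
\end{assumption}

It follows that $\|\Phi_{\theta,w}\|\le M_a:=R_{\max}G_\pi A_{\max}$. Let $\sigma_a^2$ and $\sigma_c^2$ bound the variances of $g_t$ and $h_t$ given $\cF_t$. One can always take $M_a^2/m$ and $M_c^2/m$. Assumption~\ref{a2} follows from the critic assumptions of \cite{su}, with $\mu$ equal to half their quadratic-growth constant. The next assumption is not made in \cite{su}, and we use it only where stated.

\begin{assumption}[Lipschitz sample gradients]\label{a4}
The score $\nabla\log\pi_\theta(a|s)$ is $L_s$-Lipschitz in $\theta$, and $\Xi_w(\tau)$ is $L_s$-Lipschitz in $w$.
\end{assumption}

Write $\av_tX_t=T^{-1}\sum_{t<T}\E X_t$ and $\av_nX_n=N^{-1}\sum_{n<N}\E X_n$. With $\Delta_t=\|w_t-w^\star(\theta_t)\|^2$, the quantities to be bounded are
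\[
\bar G=\av_t\|\nabla J(\theta_t)\|^2,\qquad \bar\Delta=\av_t\Delta_t .
\]

\section{Main Results}

We begin with a bound that holds for every epoch length, and then give the sharp rates. The appendices contain the proofs.

\subsection{Convergence of PPO-Clip}
For a pair $(\theta,\bar\theta)$, define the policy drift and the mass outside the clipping range by
\[
\kappa=P_{\bar\theta}\frac1H\sum_{h<H}\mathrm{KL}\big(\pi_{\bar\theta}(\cdot|s_h)\,\|\,\pi_\theta(\cdot|s_h)\big),\qquad
\chi=P_{\bar\theta}\frac1H\sum_{h<H}r_h\mathbf 1\{|r_h-1|\ge\delta\}.
\]
Let $\kappa_t$ and $\chi_t$ be their values at $(\theta_t,\bar\theta_n)$. Set
\[
\Gamma=G_\pi L_V\gamma(1-\lambda)\sum_{j=0}^{H-2}(\gamma\lambda)^j,\qquad
d=\Big(\frac{L_\star\eta}{\mu\beta}\Big)^2,\qquad \rho=144\,d\,\Gamma^2 .
\]

\begin{theorem}[Closed-loop convergence]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $0<\eta\le1/(4L_J)$, $0<\beta\le\mu/L_c^2$, and $\rho\le1/2$. Put $s_a^2=\sigma_a^2+M_a^2/B$ and $s_c^2=\sigma_c^2+M_c^2/B$. With $\cR$ as in \eqref{eq:R}, define
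\begin{gather}
F=\underbrace{12M_a^2\cR}_{\text{reuse}}+\underbrace{24G_\pi^2A_{\max}^2H\av_t\kappa_t}_{\text{drift}}
+\underbrace{3G_\pi^2A_{\max}^2\av_t\chi_t^2}_{\text{clipping}},\qquad
E_c=8M_c^2\cR+4M_c^2H\av_t\kappa_t,\notag\\
A_0=\frac{2(J_{\max}-J(\theta_0))}{\eta T}+2L_J\eta s_a^2,\qquad
U=\frac{4\E\Delta_0}{\mu\beta T}+\frac{6\beta s_c^2}{\mu}+\frac{36E_c}{\mu^2}+146L_c\beta\,d\,s_a^2 .\label{eq:AU}
\end{gather}
Then $\chi_t\le\min\{1,8\kappa_t/\delta^2\}$, and
\begin{equation}\label{eq:main}
\bar G\le2A_0+4F+4\Gamma^2U,\qquad \bar\Delta\le2U+144\,d\,(A_0+2F).
\end{equation}
\end{theorem}

\paragraph{Reading the guarantee.}
The theorem of \cite{su} assumes $S<\infty$, an almost-sure budget $\kappa_t\le\kappa$, and $400d\Gamma^2<1$. The last condition implies $\rho<0.36$, and their stepsize conditions imply ours. Up to absolute constants, their conclusion has the form \eqref{eq:main} with the following differences.
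\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Term & Su et al.\ \cite{su} & Theorem~\ref{thm:main}\\
\midrule
Batch reuse & $\min\{1,S/B\}$ & $\nu\min\{\nu,S\}/B^2$\\
Clipping & $\kappa/\delta^2$ & $\min\{1,\kappa^2/\delta^4\}$\\
Actor noise in critic tracking & $d\sigma_a^2$ & $L_c\beta\,d\,s_a^2$\\
Amplification & $(1-400d\Gamma^2)^{-1}$ & absolute constant\\
\bottomrule
\end{tabular}
\end{center}
We have $\nu\le B$ and $L_c\beta\le1$. The $1/B$ parts of $s_a^2$ and $s_c^2$ are dominated by their batch floor. Thus \eqref{eq:main} implies their bounds up to absolute constants.

Theorem~\ref{thm:main} also covers the protocol variants in \cite{su}. Its proof allows any fixed samplewise rule at clipping ties. It allows sampling of trajectory--time pairs and separate actor and critic minibatches, with $m$ the total number of draws per step. It uses the assumptions only at the iterates, and smoothness of $J$ on the segments between them. If $w^\star$ is given only on a region, extend it by Kirszbraun's theorem.

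\subsection{Sharp Rates and Rollout Complexity}
From now on the ratio $\beta/\eta$ is fixed. The positive constants $c$ and $C$ may change between occurrences. They depend only on this ratio, the constants in the assumptions used, $H$, $J_{\max}-J(\theta_0)$, and $\E\Delta_0$. They do not depend on $\eta,N,K,B,m,S$, or $\delta$. Put
\[
\cE=\frac1{\eta T}+\eta\Big(\frac1m+\frac KB\Big).
\]

\begin{theorem}[Upper bounds for short epochs]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\rho\le1/2$. There are $c,C$ such that, if $K\eta\le c\delta$, then:
\begin{enumerate}
\item[(a)] $\bar G+\bar\Delta\le C(\cE+\cR)$;
\item[(b)] $\bar G+\bar\Delta\le C\cE$ if Assumption~\ref{a4} also holds.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
There is $c>0$, depending only on $\beta/\eta$, such that the following hold whenever $K\eta\le c\delta$.
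\begin{enumerate}
\item[(a)] For every $S\in\{6,7,\dots,\infty\}$ and every choice of $\eta,N,K,B,m$, some instance with at most $S$ trajectories satisfies Assumptions~\ref{a1}--\ref{a3} and has $\bar G\ge c\min\{1,\cE+\cR\}$.
\item[(b)] One fixed instance with four trajectories satisfies Assumptions~\ref{a1}--\ref{a4} and has $\bar G\ge c\min\{1,\cE\}$.
\end{enumerate}
All these instances have $H=1$ and $\rho=0$, and they satisfy the assumptions with absolute constants.
\end{theorem}

In the next result, optimality refers to the worst case over a class with fixed constants that contains these instances, and to hyperparameters with $K\eta\le c\delta$.

\begin{corollary}[Update and fresh-rollout complexity]\label{cor:rates}
Let $\rho\le1/2$.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a1}--\ref{a3}, fix $K,m,\delta$ and take $\eta\asymp T^{-1/2}$ and $B=\lceil T^{1/4}\rceil$. Then $\bar G+\bar\Delta=O(T^{-1/2})$. Error $\varepsilon$ costs $Q=O(\varepsilon^{-5/2})$ trajectories, for every $S\le\infty$.
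\item[(ii)] Under the same assumptions, fix $\delta$ and let $S\ge6$. Over all hyperparameters with $K\ge2$, the optimal rollout complexity is
$Q=\Theta\big(\varepsilon^{-2}\min\{S,1/\varepsilon\}^{1/2}\big)$.
\item[(iii)] If Assumption~\ref{a4} also holds, the optimal stepsize gives
\[
\bar G+\bar\Delta=O\Big(\frac1{\delta N}+\frac1{\sqrt Q}+\frac1{\sqrt{mT}}\Big),
\]
and this order is tight whenever it is at most one. For fixed $\delta,K,m,B$, including $B=1$, error $\varepsilon$ takes $T=\Theta(\varepsilon^{-2})$ updates and $Q=\Theta(\varepsilon^{-2})$ trajectories.
\end{enumerate}
\end{corollary}

\paragraph{Practical implications and tuning guidance.}
Part (i) is the direct counterpart of the rate $T^{-2/5}$ and the count $S\varepsilon^{-7/2}$ in \cite{su}. As in that paper, $Q$ counts every collected trajectory. In (i) and (ii) the batch can exceed the number of draws, because its purpose is to make repeats rare.

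If $(K-1)m\ge B$, then $\cR=\min\{1,S/B\}$. So for multi-pass training, the batch floor of \cite{su} cannot be improved under their assumptions. With Lipschitz sample gradients, reuse only contributes the noise term $\eta K/B$. This is no larger than the minibatch noise until $Km$ exceeds $B$.

\subsection{Convergence When Clipping Is Active}
The condition $K\eta\le c\delta$ keeps the whole epoch inside the clipping range. The next theorem compares only the size $\sqrt K\eta$ of the minibatch fluctuations with $\delta$.

\begin{theorem}[No clipping floor]\label{thm:clip}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $\rho\le1/80$. There are $c,C$ such that, if $K\eta\le c$ and $\sqrt K\eta\le c\delta$, then
\[
\bar\Delta\le C\cE',\qquad \bar G\le C\Big(1+\frac{K\eta}\delta\Big)\cE',\qquad\text{where}\quad
\cE':=\frac1{\eta T}+\frac1B+\frac1K .
\]
\end{theorem}

For example, take $K\eta=c$, $m=1$, and $N=B=K\ge\delta^{-2}$. Then $Q=T$, $\bar\Delta=O(T^{-1/2})$, and $\bar G=O(\delta^{-1}T^{-1/2})$. No bound on the KL drift or on the clipped fraction is assumed. Appendix~\ref{app:clip} shows that the factor $1+K\eta/\delta$ is necessary.

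\section{Related Work}

\paragraph{Policy gradients and actor--critic methods.}
With fresh samples and no clipping, the single-time-scale rate $T^{-1/2}$ is known \cite{shen,olshevsky}. Huang et al.\ \cite{huangsa} prove it for coupled stochastic approximation with martingale noise and a fixed-point map that is only Lipschitz. Our tracking lemma adapts the averaged-noise device that Chandak \cite{chandak} uses for contractive two-time-scale iterations. These results do not cover the bias caused by reuse and clipping.

\paragraph{Theory of PPO and clipping.}
The closest work is \cite{su}. We take from it the model, the population comparisons in Lemma~\ref{lem:pop}(a)--(b), and the plan of closing two open-loop inequalities. We also use its observation that the clipped direction is Lipschitz in the advantage label. Table~\ref{tab} lists other analyses. Global guarantees are available for variants with a different or abstract inner solver \cite{huangppo,foster}. Wang et al.\ \cite{wang} prove stationarity for a population clipped scheme with Gaussian sampling distributions, in the setting of model predictive control.

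\paragraph{Data reuse in stochastic optimization.}
Agarwal et al.\ \cite{agarwal} analyze repeated steps on each fresh batch for convex losses. Lower bounds for nonconvex SGD without reuse appear in \cite{drori}. Our reuse lower bound records past samples in the iterate and lets later gradients depend on that record. This idea comes from lower bounds in stochastic convex optimization \cite{koren,livni}. The proof of Theorem~\ref{thm:clip} compares the iterates with a proximal sequence, a standard tool for weakly convex problems \cite{davis}.

\begin{table}[h]
\centering\small
\caption{Analyses of stochastic PPO-Clip, each under its own assumptions.}\label{tab}
\begin{tabular}{@{}p{.17\linewidth}p{.24\linewidth}p{.52\linewidth}@{}}
\toprule
Work & Critic treatment & Conclusion\\
\midrule
Jin et al.\ \cite{jin} & Advantage error as input & Stationarity up to sampling and advantage bias\\
D\"oring et al.\ \cite{doering} & Bounded bias assumed & Stationarity with reshuffling, up to buffer and bias floors\\
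Dai et al.\ \cite{dai} & Frozen within each epoch & Global convergence for regularized tabular softmax policies with growing sample sizes\\
Su et al.\ \cite{su} & Learned on the reused batch & Stationarity and tracking at rate $T^{-2/5}$ with growing batches\\
This work & Learned on the reused batch & Rate $T^{-1/2}$ with matching lower bounds; any fixed batch size under Assumption~\ref{a4}\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Discussion}
PPO-Clip with a learned critic attains the rate of nonconvex stochastic gradient ascent at a fixed stepsize ratio. Reuse creates a worst-case floor of order $\cR$, and this floor disappears for Lipschitz sample gradients. We have not determined whether the drift and clipping terms of Theorem~\ref{thm:main} are sharp for long epochs. Extensions to reshuffled minibatches and to asynchronous updates also remain open.

\appendix
\section*{Appendix Contents and Proof Guide}
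Appendix~\ref{app:lem} bounds the errors in the update directions. Appendix~\ref{app:open} proves the open-loop inequalities, and Appendix~\ref{app:closed} combines them to prove Theorem~\ref{thm:main}. Appendix~\ref{app:rates} proves Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}. Appendices~\ref{app:lower} and~\ref{app:clip} prove Theorems~\ref{thm:lower} and~\ref{thm:clip}. Throughout, we use
\[
\ell=K\eta,\qquad v=\frac1B+\frac1{Km},\qquad r_\delta=\frac\delta{2G_\pi},\qquad\text{so that}\qquad \cE=\frac1{\ell N}+\ell v .
\]

\section{Useful Lemmas}\label{app:lem}

\begin{lemma}[Population comparisons]\label{lem:pop}
Under Assumptions~\ref{a1}--\ref{a3}, the following hold for fixed $\theta,\bar\theta,w,w'$.
\begin{enumerate}
\item[(a)] $|\widehat A_h(w,\tau)-\widehat A_h(w',\tau)|\le2L_V\|w-w'\|$ and $\|P_\theta\Psi_{\theta,w}-\nabla J(\theta)\|\le\Gamma\|w-w^\star(\theta)\|$.
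\item[(b)] $\|P_{\bar\theta}\Phi_{\theta,w}-P_\theta\Psi_{\theta,w}\|\le G_\pi A_{\max}(\sqrt{8H\kappa}+\chi)$ and $\|P_{\bar\theta}\Xi_w-\nabla_w\mathcal L_c(\theta,w)\|\le M_c\sqrt{2H\kappa}$.
\item[(c)] $\chi\le\min\{1,8\kappa/\delta^2\}$.
\item[(d)] If $\|\theta-\bar\theta\|\le r_\delta$, then every ratio satisfies $|r_h-1|<\delta$, and $\kappa\le G_\pi^2\|\theta-\bar\theta\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $f=V_w-V_{w'}$, which vanishes at terminal states. Collecting coefficients gives
\[
\widehat A_h(w,\tau)-\widehat A_h(w',\tau)=-f(s_h)+\gamma(1-\lambda)\sum_{j=1}^{H-1-h}(\gamma\lambda)^{j-1}f(s_{h+j}).
\]
The weights of the later states sum to at most one, which proves the first claim. Now take $w'=w^\star(\theta)$. By the Bellman equation, $\widehat A_h(w',\tau)$ has the true advantage as its conditional mean given $(s_h,a_h)$. The policy-gradient theorem gives $P_\theta\Psi_{\theta,w'}=\nabla J(\theta)$. The term $f(s_h)$ contributes nothing because $\E[z_h\mid s_h]=0$. The remaining terms contribute at most $\Gamma\|w-w'\|$.

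(b) Replacing each $\alpha_h$ by one changes $P_{\bar\theta}\Phi_{\theta,w}$ by at most $G_\pi A_{\max}\chi$. Replacing each $r_h$ by one then changes it by at most $G_\pi A_{\max}\sqrt{2\kappa}$, by the inequalities of Pinsker and Jensen. The chain rule gives $\mathrm{KL}(P_{\bar\theta}\|P_\theta)=H\kappa$. Changing the law from $P_{\bar\theta}$ to $P_\theta$ therefore changes the mean of a function bounded by $M$ by at most $M\sqrt{2H\kappa}$. Apply this to $\Psi_{\theta,w}$ and $\Xi_w$.

(c) We have $P_{\bar\theta}r_h=1$. Hence $\chi\le1$, and $\kappa=P_{\bar\theta}H^{-1}\sum_h\phi(r_h)$ with $\phi(r)=r-1-\log r\ge0$. The derivative of $\phi(r)/r$ is $r^{-2}\log r$. Its minimum on $\{|r-1|\ge\delta\}$ is therefore attained at $1\pm\delta$. Since $\phi(1\pm\delta)\ge\delta^2/4$, we get $r\le8\phi(r)/\delta^2$ on this set.

(d) The score bound gives $|\log r_h|\le G_\pi\|\theta-\bar\theta\|\le\delta/2$. Use $e^{\delta/2}-1<\delta$, and $e^x-1-x\le x^2$ for $|x|\le1$.
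\end{proof}

The next lemma reveals a stored trajectory only when it is first drawn. For $t=nK+k$, let $\cH_t$ be generated by the history before batch $n$ is collected, the indices drawn in the first $k$ steps of epoch $n$, and the trajectories with those indices. These $\sigma$-fields increase, and $\cH_t\subseteq\cF_t$. The pair $(\theta_t,w_t)$ is $\cH_t$-measurable, and $(g_t,h_t)$ is $\cH_{t+1}$-measurable.

\begin{lemma}[Bias from reuse]\label{lem:reuse}
Under Assumptions~\ref{a1}--\ref{a3},
\[
\E\big\|\E[g_t\mid\cH_t]-P_{\bar\theta_n}\Phi_{\theta_t,w_t}\big\|^2\le4M_a^2\cR,\qquad
\E\big\|g_t-\E[g_t\mid\cH_t]\big\|^2\le\sigma_a^2+M_a^2/B .
\]
The same bounds hold for $h_t$ and $\Xi_{w_t}$, with $M_c$ and $\sigma_c$.
\end{lemma}

\begin{proof}
Write $P=P_{\bar\theta_n}$ and $f=\Phi_{\theta_t,w_t}$. Let $I$ be the set of indices already drawn in this epoch, so $|I|\le\nu$. The indices are independent of the batch. Given $\cH_t$, the function $f$ is fixed, and the trajectories outside $I$ are independent with law $P$. If $P_I$ is the empirical law of the trajectories in $I$, then
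\[
\E[g_t\mid\cH_t]-Pf=\frac{|I|}B(P_I-P)f ,
\]
with the right side equal to zero for empty $I$. Pathwise, $\|(P_I-P)f\|\le M_a\|P_I-P\|_1$, where $\|P_I-P\|_1\le2$ is twice the total variation distance. For finite $S$, Cauchy--Schwarz gives
\[
\E\big[\|P_I-P\|_1^2\mid\cH_{nK},I\big]\le S\sum_\tau P(\tau)/|I|=S/|I| .
\]
The mean squared bias is thus at most $M_a^2\min\{4\nu^2,S\nu\}/B^2\le4M_a^2\cR$.

For the variance, write
\[
g_t-\E[g_t\mid\cH_t]=(g_t-\widehat P_nf)+\frac1B\sum_{i\notin I}\big(f(\tau_i)-Pf\big).
\]
The first term is centered given $\cF_t$, and the second is $\cF_t$-measurable, so they are orthogonal. Their second moments are at most $\sigma_a^2$ and $M_a^2/B$. The argument for the critic is the same.
\end{proof}

We also need to treat a whole epoch as one step. Let $f$ be determined by $\cH_{nK}$. By the law of total variance, the average of $f$ over $j$ draws from batch $n$ has, given $\cH_{nK}$,
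\begin{equation}\label{eq:var}
\text{mean }P_{\bar\theta_n}f\qquad\text{and variance }\Big(\frac1B+\frac1j-\frac1{Bj}\Big)\operatorname{Var}_{P_{\bar\theta_n}}f .
\end{equation}
In particular, if $\|f\|\le M$, the sum of its first $k\le K$ minibatch averages is within $MK\sqrt v$ of $kP_{\bar\theta_n}f$ in $L^2$. Define
\[
D_n^2=\max_{k\le K}\E\|\theta_{nK+k}-\bar\theta_n\|^2,\qquad
W_n^2=\max_{k\le K}\E\|w_{nK+k}-\bar w_n\|^2,\qquad \bar D=\av_nD_n^2 .
\]

\begin{lemma}[One epoch of the critic]\label{lem:epoch}
Under Assumptions~\ref{a1}--\ref{a4}, if $\ell\le c$, then $W_n^2\le C\ell^2(\E\Delta_{nK}+v)$. Moreover,
\[
\bar w_{n+1}=\bar w_n-K\beta\big(\nabla_w\mathcal L_c(\bar\theta_n,\bar w_n)+b_n+\zeta_n\big),
\]
where $\E[\zeta_n\mid\cH_{nK}]=0$, $\E\|\zeta_n\|^2\le M_c^2v$, and $\E\|b_n\|^2\le L_s^2W_n^2$.
\end{lemma}

\begin{proof}
Let $h_t^0$ be the average of $\Xi_{\bar w_n}$ over the minibatch of step $t$. Then $\|h_t-h_t^0\|\le L_s\|w_t-\bar w_n\|$. By \eqref{eq:var} and Assumption~\ref{a2},
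\[
W_n\le K\beta\big(L_c\sqrt{\E\Delta_{nK}}+M_c\sqrt v+L_sW_n\big).
\]
For $K\beta L_s\le1/2$, this gives the first claim. For the second, let $b_n$ be the epoch average of $h_t-h_t^0$. Let $\zeta_n$ be the epoch average of $h_t^0$ minus its conditional mean, and use \eqref{eq:var} with $j=Km$.
\end{proof}

\section{Open-Loop Convergence Results}\label{app:open}

We state these results for a general recursion, so that they apply both to single steps and to whole epochs. Let $(\theta_t,w_t)$ be adapted to a filtration $(\cH_t)$, with $w_t\in\mathcal W$ and
\begin{equation}\label{eq:rec}
\theta_{t+1}=\theta_t+\eta(p_t+\xi_t),\qquad
w_{t+1}=w_t-\beta\big(\nabla_w\mathcal L_c(\theta_t,w_t)+b_t+\zeta_t\big).
\end{equation}
The vectors $\xi_t,\zeta_t$ are $\cH_{t+1}$-measurable and centered given $\cH_t$. Their second moments are at most some numbers $s_a^2,s_c^2$. The vectors $p_t,b_t$ are square-integrable and need not be predictable. Put $\bar P=\av_t\|p_t\|^2$, let $E_c\ge\av_t\|b_t\|^2$, and define $A_0$ and $U$ by \eqref{eq:AU}.

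\begin{lemma}[Actor stationarity]\label{lem:actor}
If $\eta\le1/(4L_J)$, then $\bar G+\frac12\bar P\le A_0+\av_t\|p_t-\nabla J(\theta_t)\|^2$.
\end{lemma}

\begin{proof}
Smoothness and the centering of $\xi_t$ give
\[
\E[J(\theta_{t+1})-J(\theta_t)]\ge\eta\E\langle\nabla J(\theta_t),p_t\rangle-L_J\eta^2\big(\E\|p_t\|^2+s_a^2\big).
\]
Substitute $2\langle a,p\rangle=\|a\|^2+\|p\|^2-\|p-a\|^2$. Sum over $t$, divide by $\eta T/2$, and use $2L_J\eta\le1/2$.
\end{proof}

\begin{lemma}[Critic tracking]\label{lem:critic}
If $\beta\le\mu/L_c^2$, then $\bar\Delta\le U+36\,d\,\bar P$.
\end{lemma}

\begin{proof}
\emph{Step 1: filter the actor noise.} Put $x=\mu\beta$ and $\alpha=L_c\beta$, so $x\le\alpha\le1$. Following \cite{chandak}, define
\[
u_0=0,\qquad u_{t+1}=(1-\alpha)u_t+\eta\xi_t,\qquad \tilde\theta_t=\theta_t-u_t .
\]
Then $\tilde\theta_{t+1}-\tilde\theta_t=\eta p_t+\alpha u_t$. Orthogonality of the $\xi_t$ gives $\E\|u_t\|^2\le\eta^2s_a^2/\alpha$. Let $e_t=w_t-w^\star(\theta_t)$ and $\tilde e_t=w_t-w^\star(\tilde\theta_t)$, so $\|e_t-\tilde e_t\|\le L_\star\|u_t\|$.

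\emph{Step 2: represent the critic gradient by a matrix.} If $e_t\ne0$, write $\nabla_w\mathcal L_c(\theta_t,w_t)=ae_t+q$ with $q\perp e_t$, and set
\[
\mathsf A_t=aI+(qe_t^\top-e_tq^\top)/\|e_t\|^2 .
\]
Then $\mathsf A_te_t=\nabla_w\mathcal L_c(\theta_t,w_t)$. By Assumption~\ref{a2}, the symmetric part of $\mathsf A_t$ is $aI\succeq\mu I$, and $\|\mathsf A_t\|^2=a^2+\|q\|^2/\|e_t\|^2\le L_c^2$. If $e_t=0$, set $\mathsf A_t=\mu I$. In both cases $\mathsf A_t$ is $\cH_t$-measurable, and $\|I-\beta\mathsf A_t\|^2\le1-2x+\alpha^2\le1-x$.

\emph{Step 3: contract.} The recursion becomes
\[
\tilde e_{t+1}=(I-\beta\mathsf A_t)\tilde e_t-\beta\zeta_t+o_t,\qquad
o_t=\beta\mathsf A_t(\tilde e_t-e_t)-\beta b_t+w^\star(\tilde\theta_t)-w^\star(\tilde\theta_{t+1}).
\]
Here $\|o_t\|\le\beta\|b_t\|+L_\star\eta\|p_t\|+2\alpha L_\star\|u_t\|$. Young's inequality with weights $1+x/2$ and $1+2/x\le3/x$, together with the centering of $\zeta_t$, gives
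\[
\E\|\tilde e_{t+1}\|^2\le\Big(1-\frac x2\Big)\E\|\tilde e_t\|^2+\frac32\beta^2s_c^2
+\frac9x\Big(\beta^2\E\|b_t\|^2+L_\star^2\eta^2\E\|p_t\|^2+4\alpha L_\star^2\eta^2s_a^2\Big).
\]
Summing over $t$ yields
\[
\av_t\|\tilde e_t\|^2\le\frac{2\E\Delta_0}{xT}+\frac{3\beta s_c^2}\mu+\frac{18E_c}{\mu^2}+18d\bar P+72\alpha ds_a^2 .
\]
Finally, $\Delta_t\le2\|\tilde e_t\|^2+2L_\star^2\|u_t\|^2$, and $L_\star^2\E\|u_t\|^2\le dx^2s_a^2/\alpha\le\alpha ds_a^2$.
\end{proof}

\section{Closed-Loop Convergence Results}\label{app:closed}

\begin{lemma}[Closing the loop]\label{lem:close}
In \eqref{eq:rec}, suppose that $\|p_t-\nabla J(\theta_t)\|\le\Gamma\sqrt{\Delta_t}+\epsilon_t$ with $\av_t\epsilon_t^2\le F$. If both stepsize conditions hold and $\rho\le1/2$, then
\[
\bar G+\tfrac12\bar P\le2A_0+4F+4\Gamma^2U,\qquad \bar\Delta\le2U+144d(A_0+2F).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:actor} gives $\bar G+\frac12\bar P\le A_0+2F+2\Gamma^2\bar\Delta$. Lemma~\ref{lem:critic} then gives $\bar\Delta\le U+72d(A_0+2F)+\rho\bar\Delta$, which proves the second bound. Substituting it back gives $\bar G+\frac12\bar P\le(1+2\rho)(A_0+2F)+4\Gamma^2U$.
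\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the filtration of Lemma~\ref{lem:reuse}. Put $p_t=\E[g_t\mid\cH_t]$ and $b_t=\E[h_t\mid\cH_t]-\nabla_w\mathcal L_c(\theta_t,w_t)$, and let $\xi_t,\zeta_t$ be the centered remainders. Lemma~\ref{lem:reuse} bounds their second moments by $s_a^2$ and $s_c^2$. By Lemma~\ref{lem:pop}(a)--(b), the hypothesis of Lemma~\ref{lem:close} holds with
\[
\epsilon_t=\|p_t-P_{\bar\theta_n}\Phi_{\theta_t,w_t}\|+G_\pi A_{\max}\sqrt{8H\kappa_t}+G_\pi A_{\max}\chi_t .
\]
Lemma~\ref{lem:reuse} gives $\av_t\epsilon_t^2\le F$. The same two lemmas give $\av_t\|b_t\|^2\le E_c$. Apply Lemma~\ref{lem:close}. The bound on $\chi_t$ is Lemma~\ref{lem:pop}(c).
\end{proof}

\section{Rates and Rollout-Budget Consequences}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $c$ small enough that $M_a\ell\le r_\delta$, $\ell\le1/(4L_J)$, and $K\beta\le\mu/L_c^2$. By Lemma~\ref{lem:pop}(d), no sample is clipped, $\chi_t=0$, and $\av_t\kappa_t\le G_\pi^2\bar D$.

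\emph{Part (a).} Use the decomposition from the proof of Theorem~\ref{thm:main}, with $\sigma_a^2=M_a^2/m$ and $\sigma_c^2=M_c^2/m$. Then $\eta(s_a^2+s_c^2)\le C\ell v$. Cauchy--Schwarz for the $p_t$ and orthogonality for the $\xi_t$ give
\[
\bar D\le2\ell^2\bar P+2K\eta^2s_a^2\le C\ell^2(\bar P+v).
\]
Lemma~\ref{lem:close} now gives $\bar G+\bar P+\bar\Delta\le C(\cE+\cR+\ell^2\bar P)$. For small $c$, the last term is absorbed on the left. This proves (a), and also
\begin{equation}\label{eq:Da}
\bar D\le C\ell^2\Big(\frac1{\ell N}+v+\cR\Big).
\end{equation}

\emph{Part (b).} Let $g_t^0$ be the average of $\Psi_{\bar\theta_n,\bar w_n}$ over the minibatch of step $t$. The map $\theta\mapsto r_hz_h$ is $R_{\max}(G_\pi^2+L_s)$-Lipschitz. Since no sample is clipped, Lemma~\ref{lem:pop}(a) gives
\[
\|g_t-g_t^0\|\le C\big(\|\theta_t-\bar\theta_n\|+\|w_t-\bar w_n\|\big).
\]
Put $X_n=\E\|\nabla J(\bar\theta_n)\|^2+\E\Delta_{nK}$. By \eqref{eq:var} and Lemma~\ref{lem:pop}(a), $D_n\le C\ell(\sqrt{X_n}+\sqrt v+D_n+W_n)$. For small $c$, this and Lemma~\ref{lem:epoch} imply $D_n^2+W_n^2\le C\ell^2(X_n+v)$. Let $Y_n$ be the epoch average of $g_t^0$. Then
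\begin{equation}\label{eq:epoch}
\bar\theta_{n+1}=\bar\theta_n+\ell(Y_n+o_n),\qquad \E\|o_n\|^2\le C\ell^2(X_n+v).
\end{equation}

Apply Lemma~\ref{lem:close} to $(\bar\theta_n,\bar w_n)$ with filtration $(\cH_{nK})$, replacing $(\eta,\beta,T)$ by $(\ell,K\beta,N)$. This leaves $d$ and $\rho$ unchanged. Take $\xi_n=Y_n-P_{\bar\theta_n}\Psi_{\bar\theta_n,\bar w_n}$, whose second moment is at most $M_a^2v$, and take $\epsilon_n=\|o_n\|$. The critic decomposition is that of Lemma~\ref{lem:epoch}. We obtain $\av_nX_n\le C(\cE+\ell^2\av_nX_n)$, so $\av_nX_n\le C\cE$. Consequently,
\begin{equation}\label{eq:Db}
\bar D+\av_nW_n^2+\av_n\|o_n\|^2\le C\ell^2\Big(\frac1{\ell N}+v\Big).
\end{equation}
Since $\nabla J$ and $w^\star$ are Lipschitz, $\bar G+\bar\Delta\le C\av_n(X_n+D_n^2+W_n^2)\le C\cE$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Part (i) follows from Theorem~\ref{thm:upper}(a), $\cR\le(Km/B)^2$, and $Q=TB/K$.

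For the upper bound in (ii), take $m=1$, $N=K-1=\lceil1/\varepsilon\rceil$, $\ell=c\delta$, and $B=\lceil\varepsilon^{-1}\min\{S,1/\varepsilon\}^{1/2}\rceil$. Then $\cE+\cR=O(\varepsilon)$.

Conversely, suppose the worst-case error is at most a sufficiently small $\varepsilon$. Theorem~\ref{thm:lower}(a) gives $\cE+\cR\le C\varepsilon$. For $K\ge2$ we have $v\ge1/(2\nu)$, so $\ell\le C\min\{1,\varepsilon\nu\}$. Also $N\ge c/(\ell\varepsilon)$ and $B^2\ge c\nu\min\{\nu,S\}/\varepsilon$. Therefore
\[
Q\ge c\,\frac{\sqrt{\nu\min\{\nu,S\}}}{\varepsilon^{3/2}\min\{1,\varepsilon\nu\}} .
\]
The right side is nonincreasing in $\nu$ for $\nu\le1/\varepsilon$ and nondecreasing afterwards. Its value at $\nu=1/\varepsilon$ is the claimed bound.

For (iii), the minimum of $1/(\ell N)+\ell v$ over $\ell\le c\delta$ has order $1/(\delta N)+\sqrt{v/N}$, and $v/N=1/Q+1/(mT)$. Apply Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(b).
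\end{proof}

\section{Explicit Finite-Batch Lower Bounds}\label{app:lower}

\paragraph{Common structure.}
Both instances have $H=1$, one state, and terminal value zero. An action is a pair $(u,\omega)$, and its reward is $u\in\{-1,1\}$. If $x$ is the first actor coordinate, then $u$ has probability $(1+uj(x))/2$, where $j(x)=\frac12\cos x$. The critic is $V_w=w$, and we start from $x_0=\pi/2$ and $w_0=0$. Thus
\[
J=w^\star=j(x),\qquad \widehat A_0=u-w,\qquad \Xi_w=2(w-u),\qquad \mu=L_c=2,\qquad \Gamma=0 .
\]
For small $c$ we have $K\beta\le1/16$. Each critic step is then a convex combination that keeps $|w_t|<1$, and $|w_t-\bar w_n|\le1/4$. The policies below have scores and ratios bounded by absolute constants. So Assumptions~\ref{a1}--\ref{a3} hold with $\mathcal W=[-1,1]$, and no sample is clipped.

For $t\le1/(M_a\eta)$ we have $|x_t-\pi/2|\le1$, and hence $j'(x_t)^2\ge\frac14\cos^21$. It follows that
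\begin{equation}\label{eq:trans}
\bar G\ge c\min\{1,1/(\ell N)\}.
\end{equation}
This proves Theorem~\ref{thm:lower} when $\ell N<1$, so assume $\ell N\ge1$. Write $\bar x_n=x_{nK}$ and $\mathsf d_n=\bar x_{n+1}-\bar x_n$. Since $\sin^2x=4j'(x)^2$,
\begin{equation}\label{eq:Sigma}
\Sigma:=\av_n\sin^2\bar x_n\le8\bar G+2\bar D .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\theta=x$, $\omega\in\{-1,1\}$, and $q(x)=\frac12\sin x$. Set
\[
\pi_x(u,\omega)=\tfrac14(1+uj(x))(1+\omega q(x)).
\]
Assumption~\ref{a4} holds. The two action components are independent, and the score of $\omega$ has mean zero. We also have $\E(u-w)^2\ge1-j^2\ge\frac34$ and $j'^2+q'^2=\frac14$. Hence
\[
P_x\Psi_{x,w}^2=P_x\Big[(u-w)^2\Big(\frac{j'^2}{(1+uj)^2}+\frac{q'^2}{(1+\omega q)^2}\Big)\Big]\ge\frac34\cdot\frac49\cdot\frac14=\frac1{12}.
\]
For $Km$ draws, the variance factor in \eqref{eq:var} lies in $[v/2,1]$. So the variable $Y_n$ in \eqref{eq:epoch} has conditional mean $-\frac12\sin\bar x_n$, and $\E Y_n^2\ge v/24$.

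For $|\mathsf d|\le3/4$, Taylor's theorem gives
\[
\sin^2(x+\mathsf d)-\sin^2x\ge\mathsf d\sin2x+\tfrac12\mathsf d^2-2\mathsf d^2\sin^2x .
\]
Apply this with $\mathsf d_n=\ell(Y_n+o_n)$, which satisfies $|\mathsf d_n|\le M_a\ell\le3/4$. We have
\[
\E[\mathsf d_n\sin2\bar x_n]\ge-2\ell\,\E\sin^2\bar x_n-\ell\,\E o_n^2,\qquad
\E\mathsf d_n^2\ge\ell^2\big(v/48-\E o_n^2\big).
\]
Summing over epochs gives $1/N\ge\ell^2v/96-C\ell(\Sigma+\av_no_n^2)$. By \eqref{eq:Db} and \eqref{eq:Sigma},
\[
\ell v\le C\big(1/(\ell N)+\bar G+\ell^2v\big).
\]
Absorb the last term and use \eqref{eq:trans}. This gives $\cE\le C\bar G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
By part (b), it suffices to construct an instance with $\cR\le C(\bar G+\ell v)$. The worse of the two instances then has the required error. We may assume $K\ge2$, since otherwise $\cR=0$. We may also assume $S<\infty$, since $\cR$ is the same for all $S\ge B$.

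\emph{Step 1: the form of the policy.}
Put $S'=\lfloor(S-2)/4\rfloor\ge S/10$. Let $\omega$ be either $0$ or a pair $(\iota,\sigma)\in\{1,\dots,S'\}\times\{-1,1\}$. There are $4S'+2\le S$ actions. Give each pair weight $\mathsf p_\omega=2^{-1/2}/(2S')$, and let $\mathsf p_0=1-2^{-1/2}$. The ratio of these two weights is irrational. For $\omega=0$, use the convention $(\iota,\sigma)=(1,0)$. With $\theta=(x,y)\in\mathbb R^2$, the policy is
\[
\pi_\theta(u,\omega)=\frac{1+uj(x)}2\,\mathsf p_\omega\big(1+q_{u,\omega}(\theta)\big),\qquad \sum_\omega\mathsf p_\omega q_{u,\omega}\equiv0 .
\]
The functions $q_{u,\omega}$ will vanish at every point the algorithm can reach, and we will prescribe their gradients there.

\emph{Step 2: prescribe the run on a finite tree.}
A node of depth $t\le T$ is a sequence of $t$ count vectors. Each count vector lists how often each action occurs in one minibatch. We assign values $(x,y,w)$ to the nodes recursively, starting from $(\pi/2,0,0)$.

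Consider a node of depth $t=nK+k<T$. Let $\bar x$ be the value at its ancestor of depth $nK$. Let $Z_\iota$ be the sum of the signs $\sigma$ over those of the $km$ earlier draws in this epoch that have label $\iota$. Define
\[
\nu_k=\min\{km,B\},\qquad a_k=\max\{1,km/B\},\qquad \Lambda_k=5a_k\sqrt{\max\{1,\nu_k/S'\}},
\]
and let $\psi(z)=\max\{-1,\min\{1,z\}\}$. At this node, prescribe
\begin{equation}\label{eq:jet}
q_{u,\omega}=0,\qquad
\nabla q_{u,\omega}=u\,\frac{1+uj(\bar x)}{1+uj(x)}\Big(\sigma\psi(Z_\iota/\Lambda_k)\cos\bar x,\ \varphi_{u,\omega}\Big).
\end{equation}
The array $\varphi$ is still to be chosen. Its entries lie in $[-1,1]$, and it belongs to the space $\mathsf L$ of arrays with $\sum_\omega\mathsf p_\omega\varphi_{u,\omega}=0$ for both values of $u$. The gradients in \eqref{eq:jet} have norm at most $5$ and $\mathsf p$-weighted sum zero. With this prescription, a sample $(u,\omega)$ has actor direction
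\begin{equation}\label{eq:dir}
(1-uw)\Big(\frac{j'(x)}{1+uj(\bar x)}+\sigma\psi(Z_\iota/\Lambda_k)\cos\bar x,\ \varphi_{u,\omega}\Big).
\end{equation}
The values at the children are defined by the actor and critic updates.

We choose $\varphi$ so that all nodes have different values of $y$. The child with count vector $\mathbf n$ changes $y$ by $\frac\eta m\sum_{u,\omega}(1-uw)\mathbf n_{u,\omega}\varphi_{u,\omega}$, where $1-uw>0$. For any nonzero integer array $\mathbf n$, this linear functional of $\varphi$ is nonzero on $\mathsf L$. Otherwise each row of $\mathbf n$ would be a multiple of $\mathsf p$, and irrationality would force both rows to vanish. Apply this fact to the count vectors and to their differences, and process the nodes one at a time in order of depth. A coincidence between two children, or between a child and an earlier node, confines $\varphi$ to one of finitely many proper affine subspaces of $\mathsf L$. Choose $\varphi$ outside them.

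\emph{Step 3: realize the prescription.}
The nodes now give finitely many distinct points $\theta^{\mathsf v}$. Prescribe zero gradients at depth $T$, and write $\mathsf g^{\mathsf v}_{u,\omega}$ for the prescribed gradients. Fix a smooth function $\mathsf b:\mathbb R^2\to[0,1]$ that equals one near the origin and is supported in the unit disc. Choose $0<\varsigma\le1/10$ smaller than half of every distance between two of the points. Set
\[
q_{u,\omega}(\theta)=\sum_{\mathsf v}\mathsf b\big((\theta-\theta^{\mathsf v})/\varsigma\big)\,\langle\mathsf g^{\mathsf v}_{u,\omega},\theta-\theta^{\mathsf v}\rangle .
\]
The summands have disjoint supports. Hence \eqref{eq:jet} holds, $|q_{u,\omega}|\le\frac12$, and $\|\nabla q_{u,\omega}\|\le5(1+\|\nabla\mathsf b\|_\infty)$. Also $\sum_\omega\mathsf p_\omega q_{u,\omega}\equiv0$. So $\pi_\theta$ is a smooth policy with ratios at most $9$ and scores bounded by an absolute constant. By induction, PPO-Clip follows the tree. In each batch, the components $\omega_1,\dots,\omega_B$ are independent with law $\mathsf p$. They are independent of $\cH_{nK}$, of the rewards $u_1,\dots,u_B$, and of the drawn indices.

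\emph{Step 4: reuse creates a drift.}
Consider one draw at inner step $k$. By symmetry, suppose that its index is $1$. Let $m_i$ be the number of earlier draws of index $i$ in this epoch. Then $Z_{\iota_1}=m_1\sigma_1+Z'$, where $Z'=\sum_{i\ge2}m_i\sigma_i\mathbf 1\{\iota_i=\iota_1\}$. Given $m_1$, the other multiplicities are multinomial. Since $km=\nu_ka_k$,
\[
\E[Z'^2\mid m_1,\omega_1]\le\frac{km+2(km)^2/B}{S'}\le\frac{3\nu_ka_k^2}{S'} .
\]
By Chebyshev's inequality, $|Z'|\le\Lambda_k/2$ with conditional probability at least $\frac12$. For $\omega_1\ne0$, averaging $\sigma_1\psi(Z_{\iota_1}/\Lambda_k)$ over the sign $\sigma_1$ gives
\[
\tfrac12\big[\psi((Z'+m_1)/\Lambda_k)-\psi((Z'-m_1)/\Lambda_k)\big]\ \ge\ \mathbf 1\{|Z'|\le\Lambda_k/2\}\,\frac{\min\{m_1,2a_k\}}{\Lambda_k}.
\]
We have $\min\{m_1,2a_k\}\ge m_1-m_1^2/(8a_k)$, $\E m_1=km/B$, and $\E m_1^2\le2a_kkm/B$. Therefore
\[
\E\big[\sigma_1\psi(Z_{\iota_1}/\Lambda_k)\big]\ge\frac1{\sqrt2}\cdot\frac12\cdot\frac34\cdot\frac{km}{B\Lambda_k}
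\ge\frac{\sqrt{\nu_k\min\{\nu_k,S'\}}}{20B}.
\]

Now condition on $\cH_{nK}$ and on the indices. The factor $1-u_1w_t$ in \eqref{eq:dir} depends only on the rewards, so it is independent of the $\omega_i$. Its conditional mean is at least $1-|j(\bar x_n)\bar w_n|-\frac14\ge\frac14$. The conditional mean of $\sigma_1\psi(Z_{\iota_1}/\Lambda_k)$ is nonnegative because $\psi$ is nondecreasing. At least half of the inner steps have $k\ge(K-1)/2$, and for these $\nu_k\ge\nu/2$. The first term of \eqref{eq:dir} has size at most $4|j'(x)|$. We conclude that
\[
\E[\mathsf d_n\cos\bar x_n]\ge c\,\ell\sqrt{\cR}\;\E\cos^2\bar x_n-4\eta\sum_{k<K}\E|j'(x_{nK+k})| .
\]

\emph{Step 5: the drift prevents stationarity.}
Sum the inequality $\sin\bar x_{n+1}-\sin\bar x_n\ge\mathsf d_n\cos\bar x_n-\mathsf d_n^2/2$ over epochs. This gives
\[
2/N\ge c\,\ell\sqrt{\cR}\,(1-\Sigma)-4\ell\sqrt{\bar G}-\bar D/2 .
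\]
Use \eqref{eq:Da}, \eqref{eq:trans}, and \eqref{eq:Sigma}, together with $\cR\le1$ and $\bar G\le1$. The result is
$\sqrt{\cR}\le C(\sqrt{\bar G}+\ell v+\ell\sqrt{\cR})$.
Absorb the last term and square. Since $\ell v\le1$, we obtain $\cR\le C(\bar G+\ell v)$.
\end{proof}

\section{Convergence with Active Clipping}\label{app:clip}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
In Steps 1--4 we fix an epoch and write $\theta_k,w_k$ for its iterates, with initial values $\bar\theta,\bar w$.

\emph{Step 1: geometry of the empirical surrogate.}
Let $\widehat L(\theta)$ be the batch average of \eqref{eq:surr}, with labels computed from $\bar w$. Each summand is the minimum of a constant and a function with Lipschitz gradient. Hence $\widehat L$ is $M_a$-Lipschitz, and $\widehat L-\frac L2\|\cdot\|^2$ is concave for $L=A_{\max}R_{\max}(G_\pi^2+L_s)$. Write $a\in\partial\widehat L(\theta)$ if
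\begin{equation}\label{eq:super}
\widehat L(\theta')\le\widehat L(\theta)+\langle a,\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2\qquad\text{for all }\theta' .
\end{equation}
Such vectors have norm at most $M_a$. Adding two copies of \eqref{eq:super} gives $\langle a-a',\theta-\theta'\rangle\le L\|\theta-\theta'\|^2$ for $a'\in\partial\widehat L(\theta')$. The direction $\Phi$ differentiates an active branch of each minimum, so $a_k:=\widehat P_n\Phi_{\theta_k,\bar w}\in\partial\widehat L(\theta_k)$. Put $\hat g=a_0=\widehat P_n\Psi_{\bar\theta,\bar w}$.

At a fixed ratio, $\alpha_h\widehat A_h$ is one of the functions $\widehat A_h$, $\max\{\widehat A_h,0\}$, or $\min\{\widehat A_h,0\}$. Each is $1$-Lipschitz in $\widehat A_h$. So $o_k:=\widehat P_n\Phi_{\theta_k,w_k}-a_k$ satisfies $\|o_k\|\le\min\{2M_a,C\|w_k-\bar w\|\}$. The actor update is
\[
\theta_{k+1}=\theta_k+\eta(a_k+o_k+\xi_k),
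\]
where $\|\xi_k\|\le2M_a$ and $\xi_k$ is centered given $\cF_{nK+k}$.

\emph{Step 2: a proximal comparison sequence.}
Take $c$ small enough that $L\ell\le1/2$. Define $y_0=\bar\theta$ and
\[
y_{k+1}=\arg\max_y\Big\{\widehat L(y)+\langle o_k,y\rangle-\frac{\|y-y_k\|^2}{2\eta}\Big\},\qquad \dot y_k=\frac{y_{k+1}-y_k}\eta .
\]
The objective is strongly concave. Its optimality condition is $\dot y_k=a_k'+o_k$ for some $a_k'\in\partial\widehat L(y_{k+1})$. Put $\epsilon_k=\theta_k-y_k$, so $\epsilon_{k+1}=\epsilon_k+\eta(a_k-a_k'+\xi_k)$. Since $\|\dot y_k\|\le3M_a$,
\[
\langle\epsilon_k,a_k-a_k'\rangle\le L\|\theta_k-y_{k+1}\|^2+C\eta\le2L\|\epsilon_k\|^2+C\eta .
\]
Hence $\E[\|\epsilon_{k+1}\|^2\mid\cF_{nK+k}]\le(1+4L\eta)\|\epsilon_k\|^2+C\eta^2$. Iterating gives
\begin{equation}\label{eq:shadow}
\E[\|\epsilon_k\|^2\mid\cF_{nK}]\le CK\eta^2=C\ell^2/K\qquad(k\le K).
\end{equation}

Let $\cV=K^{-1}\sum_{k<K}\|\dot y_k\|^2$ and $\Pi=K^{-1}\sum_{k<K}\|o_k\|^2$. Then $\|y_k-\bar\theta\|\le\ell\sqrt\cV$ for all $k\le K$. Comparing the maximizer $y_{k+1}$ with $y_k$ gives
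\[
\widehat L(y_{k+1})-\widehat L(y_k)\ge\tfrac\eta2\|\dot y_k\|^2-\eta\langle o_k,\dot y_k\rangle\ge\tfrac\eta4\|\dot y_k\|^2-\eta\|o_k\|^2 .
\]
Sum over $k$ and apply \eqref{eq:super} at $\bar\theta$. This yields
\begin{equation}\label{eq:energy}
\langle\hat g,y_K-\bar\theta\rangle\ge\tfrac14\ell\cV-\ell\Pi-\tfrac L2\ell^2\cV .
\end{equation}

\emph{Step 3: the sequence moves before clipping can stop it.}
We claim that, pathwise,
\begin{equation}\label{eq:speed}
\mathsf h:=\min\big\{\|\hat g\|^2,\ r_\delta\|\hat g\|/\ell\big\}\le16(\cV+\Pi).
\end{equation}
Assume $\hat g\ne0$, and let $k_0=\min\{K,\lfloor r_\delta/(\eta\|\hat g\|)\rfloor\}$. Since $\eta\le c\delta$, we may assume $\eta M_a\le r_\delta$. Thus $k_0\ge\frac12\min\{K,r_\delta/(\eta\|\hat g\|)\}$.

If $\sum_{k<k_0}\|\dot y_k\|\ge k_0\|\hat g\|$, then $\sum_{k<k_0}\|\dot y_k\|^2\ge k_0\|\hat g\|^2$. Otherwise $\|y_{k+1}-\bar\theta\|\le\min\{r_\delta,\ell\|\hat g\|\}$ for all $k<k_0$. By Lemma~\ref{lem:pop}(d), $\widehat L$ agrees with the unclipped surrogate near these points. Hence $\|a_k'-\hat g\|\le L\ell\|\hat g\|\le\|\hat g\|/2$, and so $\|\dot y_k\|^2+\|o_k\|^2\ge\|\hat g\|^2/8$. In both cases $K(\cV+\Pi)\ge k_0\|\hat g\|^2/8$, which proves \eqref{eq:speed}.

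\emph{Step 4: progress in the true objective.}
Put $b=\hat g-\nabla J(\bar\theta)$. The batch is drawn after $(\bar\theta,\bar w)$ is fixed, so Lemma~\ref{lem:pop}(a) gives $\E\|b\|^2\le\Gamma^2\E\Delta_{nK}+M_a^2/B$. By smoothness,
\[
J(\theta_K)-J(\bar\theta)\ge\langle\hat g,y_K-\bar\theta\rangle-\|\hat g\|\|\epsilon_K\|-\|b\|\big(\ell\sqrt\cV+\|\epsilon_K\|\big)-L_J\big(\ell^2\cV+\|\epsilon_K\|^2\big).
\]
For the second term, \eqref{eq:shadow} gives
\[
\E\big[\|\hat g\|\|\epsilon_K\|\mid\cF_{nK}\big]\le C\|\hat g\|\ell/\sqrt K\le\ell\mathsf h/256+C\ell/K .
\]
The last step is Young's inequality if $\|\hat g\|\le r_\delta/\ell$. Otherwise it follows from $\ell/\sqrt K=\sqrt K\eta\le c\delta$. The third term is at most $\ell\cV/16+5\ell\|b\|^2+\|\epsilon_K\|^2/\ell$. Choose $c$ so that $(L/2+L_J)\ell\le1/16$. Combining these bounds with \eqref{eq:shadow}, \eqref{eq:energy}, and \eqref{eq:speed} gives
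\begin{equation}\label{eq:prog}
\E[J(\theta_K)-J(\bar\theta)]\ge\ell\Big(\tfrac1{16}\E\cV-2\E\Pi-5\Gamma^2\E\Delta_{nK}-\frac CB-\frac CK\Big).
\end{equation}

\emph{Step 5: close the loop.}
Let $\bar\cV$, $\bar\Pi$, and $\widehat\Delta$ be the averages $\av_n$ of $\cV$, $\Pi$, and $\Delta_{nK}$. Lemma~\ref{lem:epoch} gives $\bar\Pi\le C\ell^2(\widehat\Delta+v)$, and $v\le\cE'$. Summing \eqref{eq:prog} yields
\[
\bar\cV\le(80\Gamma^2+C\ell^2)\widehat\Delta+C\cE' .
\]
Apply Lemma~\ref{lem:critic} to whole epochs, with $\xi_n=0$, $p_n=(\bar\theta_{n+1}-\bar\theta_n)/\ell$, and the critic decomposition of Lemma~\ref{lem:epoch}. By \eqref{eq:shadow}, $\av_n\|p_n\|^2\le2\bar\cV+C/K$. Hence
\[
\widehat\Delta\le72d\bar\cV+C\ell^2\widehat\Delta+C\cE'\le(40\rho+C\ell^2)\widehat\Delta+C\cE' .
\]
Since $40\rho\le1/2$, we obtain $\widehat\Delta+\bar\cV+\bar\Pi\le C\cE'$ for small $c$. Then \eqref{eq:shadow} and Lemma~\ref{lem:epoch} give $\bar D+\av_nW_n^2\le C\cE'$, and therefore $\bar\Delta\le C\cE'$.

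Finally, $\|\hat g\|\le M_a$ implies $\|\hat g\|^2\le(1+M_a\ell/r_\delta)\mathsf h$. Combine this with \eqref{eq:speed} and
\[
\|\nabla J(\theta_k)\|^2\le3\|\hat g\|^2+3\|b\|^2+3L_J^2\|\theta_k-\bar\theta\|^2 .
\]
Averaging gives $\bar G\le C(1+\ell/\delta)\cE'$.
\end{proof}

\paragraph{The slowdown is necessary.}
Use the bandit of Appendix~\ref{app:lower} with the action component $u$ alone. Let $\eta\le\delta\le1/10$ and $\beta<1/2$. Every actor step has the form $x^+=x+\eta\Theta j'(x)$ with $\Theta\in[0,4]$, so it raises $j$ by an amount in $[0,\eta]$. Once $j(x)-j(\bar x)>3\delta/2$, both actions are clipped and the actor stops for the rest of the epoch. Each epoch therefore raises $j$ by at most $5\delta/2$.

During the first $\lfloor1/(10\delta)\rfloor$ epochs, we thus have $0\le j\le\frac14$ and $j'^2=\frac14-j^2\ge\frac3{16}$. It follows that
\[
\bar G\ge\tfrac3{16}\min\{1,1/(20\delta N)\}\qquad\text{for all }K,B,m .
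\]
With $K\eta=c$ and $N=B=K\ge\delta^{-2}$, this matches the upper bound $O(1/(\delta N))$ of Theorem~\ref{thm:clip}.

\end{document}
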